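# The Stability of Variable Step-Size LMS Algorithms with Look-Ahead

Claude

*Autonomous unpublished manuscript*

***Abstract***—A variable step-size LMS (VSLMS) filter whose step-size depends on the current regressor can be unstable unless the step-size is kept above a positive floor. We ask how high this floor must be when the step-size may also depend on the next $L$ regressors. The data are independent and Gaussian. For one tap, $L$ is irrelevant. For two or more taps, we find the sharp asymptotics of the floor as the step-size ceiling $a$ tends to zero, for every covariance matrix and every amount of look-ahead. To first order, look-ahead has no effect until $L$ is of order $a^{-3}$. On that scale the floor follows an explicit variational formula. Beyond it, the floor is multiplied by the eigenvalue spread times the multiplicity of the largest eigenvalue. For long filters with white data, unlimited look-ahead multiplies the floor asymptotically by the number of taps, throughout the stable range of fixed step-size LMS.

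The analysis rests on determining the least amount of norm that a step-size rule must give up to turn the weight error from one direction to another. This loss is proportional to the $3/2$ power of a Riemannian distance.

***Index Terms***—Adaptive filtering, look-ahead, mean-square stability, variable step-size.

## I. INTRODUCTION

VSLMS algorithms, such as that of [2], use the update
$$w_{k+1}=w_k+\alpha_ke_kx_k,\qquad 0<b\le\alpha_k\le a,$$
where $x_k\in\mathbb R^d$ is the regressor, $e_k$ is the error, and $\alpha_k$ is computed from the data. Gelfand, Wei, and Krogmeier [1] showed that whether the interval $[b,a]$ guarantees mean-square (MS) bounded weights depends on what the rule may observe. With one tap, *prior* rules, which see only the past, are safe whenever $a$ is below the fixed step-size limit of [3]. *Posterior* rules also see the present sample, and they require $b$ to exceed a positive *lower envelope*. For several taps, [1] bounds this envelope from above and below.

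If one more sample can destroy stability, what do further samples do? A filter operating on buffered or recorded data has such samples available. Let $b_L(a)$ be the lower envelope for rules that see the data through time $k+L$. The update itself still uses only $x_k$ and $e_k$.

Let the regressor covariance have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, where $\lambda_1$ has multiplicity $m$. Put $p=\mathbb P\{a|x_k|^2>2\}$. We prove that, as $a\to0$,
$$b_L(a)\sim\begin{cases}2ap/m,&La^3\to0,\\ 2ap\,\lambda_1/\lambda_d,&La^3\to\infty,\end{cases}$$
and we determine the entire transition between these values. When $m=1$, the transition starts only at a strictly positive critical value of $La^3$.

The case $L=0$ closes, asymptotically, the gap between the multiple tap posterior bounds of [1]. The sufficient condition there requires $b$ to be a fixed fraction of $a$, whereas the true envelope is exponentially small in $1/a$.

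### A. Comments on the Mechanism, Methods, and Earlier Work

The following informal picture explains the scales. Without noise, the weight error grows only when $a|x_k|^2>2$. Such a regressor arrives about once in $1/p$ steps. It produces a relative gain of order $a$, in proportion to its squared alignment with the error. In the meantime, the floor forces a loss of order $b$ per step. The two balance when $b$ is of order $ap$.

A rule can also turn the direction $u$ of the error, by taking the large step only on suitably signed regressors with $|x_k^Tu|\le\eta$. This turns $u$ at rate $a\eta^2$ and loses norm at rate $a\eta^3$. A fixed angle therefore costs about $\eta$ and takes about $1/(a\eta^2)$ steps. Turning toward an approaching large regressor is profitable only if $\eta\lesssim a$, which requires $a^{-3}$ steps of warning. With more warning than that, a rule can hold the error in the slowest mode and align it with each large regressor just in time.

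Turning a vector by many nearly lossless contractions is reminiscent of dragging a quantum state by repeated measurements [4]. Steering a gradient method by selecting its samples appears in machine teaching [5] and data ordering attacks [6]. For linear-quadratic control with additive noise, the cost converges geometrically in the preview length [7], [8], and [9] quantifies side information about scalar multiplicative noise. We know of no earlier treatment of look-ahead in the stability regions of [1]. Our tools are the LMS energy identity, the ODE method [10], and a covering argument that handles anticipating rules.

## II. THE SET-UP

Let $e_k=(w^*-w_k)^Tx_k+\nu_k$. We use the model of [1].

A1) The $x_k$ are independent $N(0,R)$ vectors, with $R$ positive definite.

A2) The $\nu_k$ are i.i.d., with mean zero and variance $\sigma_\nu^2\in(0,\infty)$.

A3) The regressors, the noise, and $w_0$ are independent, and $\mathbb E|w_0|^2<\infty$.

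Let $\mathcal F_k$ be generated by $w_0$, the whole noise sequence, and $x_0,\dots,x_k$. A rule has *look-ahead* $L\in\{0,1,\dots,\infty\}$ if $\alpha_k$ is $\mathcal F_{k+L}$-measurable. Let $S_L$ be the set of pairs $(b,a)$ for which every such rule with values in $[b,a]$ gives $\sup_k\mathbb E|w_k|^2<\infty$. Define
$$b_L(a)=\inf\{b:(b,a)\in S_L\}.$$
Raising $b$ or lowering $L$ preserves stability. Our unstable rules will depend on the regressors alone, so access to the noise and to $w_0$ does not affect the results. In particular, the results for $L=0$ apply to the posterior class of [1].

Let $\Phi(k,j)$ be the transition matrix of the unforced recursion
$$z_{k+1}=(I-\alpha_kx_kx_k^T)z_k.$$
The weight error $v_k=w_k-w^*$ satisfies
$$v_k=\Phi(k,0)v_0+\sum_{j<k}\alpha_j\Phi(k,j+1)\nu_jx_j.\tag{1}$$

Let $u_k$ be the direction of $z_k$ on the unit sphere $\mathbb S$, and let $s_k=x_k^Tu_k$. Thus $u_{k+1}$ is the normalization of $u_k-\alpha_ks_kx_k$. If that vector vanishes, we set $u_{k+1}=u_k$. The energy identity reads
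$$|z_{k+1}|^2=(1-c_k)|z_k|^2,\qquad c_k=\alpha_k(2-\alpha_k|x_k|^2)s_k^2.\tag{2}$$

Call $x$ *large* if $a|x|^2>2$, and *ordinary* otherwise. For ordinary $x_k$, we have $c_k\ge0$ and
$$|u_{k+1}-u_k|\le2\alpha_k|s_k||x_k|,\qquad |u_{k+1}-u_k+\alpha_ks_kx_k|\le c_k\le2\alpha_ks_k^2.\tag{3}$$
Define
$$Q(x)=\tfrac14(a|x|^2-2)_+\,xx^T,\qquad g(x)=4a\|Q(x)\|,\qquad \bar g=\mathbb E\,g(x_k).$$
For every $x_k$,
$$-c_k\le4a\,u_k^TQ(x_k)u_k\le g(x_k).\tag{4}$$
The first inequality is an equality when $x_k$ is large and $\alpha_k=a$.

We write $r(u)=u^TRu$ and $\mathbb E\{Y;A\}=\mathbb E\{Y1_A\}$. The letters $K,\kappa$ denote positive constants that may change from line to line.

**Lemma 1:**

a) Let $T\ge1$ and $\varrho<1$. Consider any admissible rule, any $\mathcal F_{j-1}$-measurable starting vector $z_j$, and any $t\ge j$. Suppose there is always an $\mathcal F_{t+T-1}$-measurable $M$ such that
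$$M\ge\prod_{k=t}^{t+T-1}(1-c_k),\qquad \mathbb E\{M\mid\mathcal F_{t-1}\}\le\varrho.$$
Then $(b,a)\in S_L$.

b) Suppose an admissible rule depending only on the regressors gives $\mathbb E|z_k|^2\to\infty$ when $z_1=x_0$. Then $(b,a)\notin S_L$.

*Proof:* a) Condition successively on blocks of length $T$, and use (4) on the last incomplete block. This gives
$$\mathbb E\{|z_k|^2\mid\mathcal F_{j-1}\}\le(1+\bar g)^T\varrho^{\lfloor(k-j)/T\rfloor}|z_j|^2.$$
Apply this bound to each term of (1), using $\alpha_j\le a$, and sum by Minkowski's inequality.

b) Given the regressors, the terms of (1) are orthogonal. Hence $\mathbb E|v_k|^2\ge b^2\sigma_\nu^2\,\mathbb E|\Phi(k,1)x_0|^2$. □

## III. STABILITY REGION FOR A SINGLE TAP

**Theorem 1:** If $d=1$, then $S_L=S_0$ for every $L$.

*Proof:* Let $M=\max_{\alpha\in[b,a]}(1-\alpha x_k^2)^2$. If $\mathbb EM<1$, Lemma 1a) applies with $T=1$ for every $L$. If $\mathbb EM\ge1$, the posterior rule attaining the maximum has unbounded weight variance [1, Theorem 2]. □

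Any effect of look-ahead must therefore come from the direction of the error.

## IV. STABILITY REGION FOR MULTIPLE TAPS

Let $d\ge2$. Give $\mathbb S$ the Riemannian metric
$$\|t\|_u^2=(u^TRu)^{1/3}\,t^TR^{-1}t,\qquad t\perp u,$$
and let $D$ be its distance. For $0<\ell<\infty$, put
$$J_\ell(u,u')=\frac13\sqrt{\frac{\pi D(u,u')^3}{\ell}}.$$
Set $J_\infty=0$. Set $J_0(u,u')=0$ if $u=u'$, and $J_0(u,u')=\infty$ otherwise.

Let $\xi$ be exponential with mean one. Let $\theta$ be independent of $\xi$ and uniform on the unit sphere of the $\lambda_1$-eigenspace. Define
$$G_\ell(u)=\mathbb E\max_{u'\in\mathbb S}\big[\lambda_1\xi(\theta^Tu')^2-J_\ell(u,u')\big],\qquad \Psi(\ell)=\max_{u\in\mathbb S}\frac{G_\ell(u)}{r(u)}.\tag{5}$$

**Theorem 2:** Fix $R$. If $a\to0$ and $L=L(a)$ satisfies $La^3\to\ell\in[0,\infty]$, then
$$b_L(a)\sim2ap\,\Psi(\ell),$$
where
$$p\sim\frac{(a\lambda_1)^{1-m/2}\,e^{-1/(a\lambda_1)}}{\Gamma(m/2)}\prod_{i>m}\Big(1-\frac{\lambda_i}{\lambda_1}\Big)^{-1/2}.\tag{6}$$

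**Theorem 3:** The function $\Psi$ is continuous and nondecreasing on $[0,\infty]$, with
$$\Psi(0)=1/m,\qquad\Psi(\infty)=\lambda_1/\lambda_d.$$

a) If $m\ge2$, then $\Psi(\ell)>\Psi(0)$ for every $\ell>0$.

b) If $m=1$, there is a finite $\ell_c\ge\frac{\pi}{64}\lambda_d^{3/2}\lambda_1^{-9/2}$ such that $\Psi(\ell)=\Psi(0)$ exactly when $\ell\le\ell_c$.

**Theorem 4:** Let $R=I$ and $a=\mu/d$, with $0<\mu<2$ fixed. If $d\to\infty$ and $L/d^3\to\infty$, with $L=\infty$ allowed, then
$$b_L(a)\sim d\,b_0(a)\sim\frac{4ap}{2-\mu}.$$

*Remark 1:* In (5), $u$ is the direction in which the error waits, and $u'$ is the direction to which it is turned once a large regressor comes into view.

*Remark 2:* Below the envelope of Theorem 2, the rule we construct makes $|z_k|\to\infty$ almost surely. The instability is therefore not caused by a small set of sample paths.

*Remark 3:* For $R=I$, the fixed step-size limit is $2/(d+2)$. Theorem 4 thus covers every fixed fraction of that limit.

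The proofs begin with a description of the large regressors, which is established in the Appendix.

**Lemma 2:** As $a\to0$, (6) holds. Conditional on $x$ being large, $\mathbb E\|Q(x)\|^2$ stays bounded, and there is a coupling under which
$$\mathbb E\|Q(x)-\lambda_1\xi\theta\theta^T\|\to0.$$

It follows that $\bar g\sim4ap\lambda_1$. Also, uniformly in $u$,
$$\mathbb E\Big\{\max_{u'}[u'^TQ(x)u'-J_\ell(u,u')]\ \Big|\ x\text{ large}\Big\}\to G_\ell(u).\tag{7}$$

*Proof of Theorem 2:* The maximum inside the expectation in (5) lies in $[0,\lambda_1\xi]$. It is jointly continuous in $(\ell,u)\in[0,\infty]\times\mathbb S$. At $\ell=0$, this follows because any maximizer satisfies $J_\ell(u,u')\le\lambda_1\xi$. Hence $\Psi$ is continuous, by dominated convergence.

Set $b=2\beta ap$, with $\beta>0$ fixed. By continuity of $\Psi$ and monotonicity in $L$, it suffices to prove the following for small $a$.

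i) If $\beta>\Psi(\ell)$ and $0<\ell\le\infty$, then $(b,a)\in S_L$ for $L=\lfloor\ell/a^3\rfloor$.

ii) If $\beta<\Psi(\ell)$ and $0\le\ell<\infty$, then $(b,a)\notin S_L$ for $L=\lfloor\ell/a^3\rfloor$.

Put $\rho=\log(1/a)$. Both $p$ and $\mathbb P\{|x_k|>\rho\}$ vanish faster than every power of $a$. The following proposition identifies the cost of turning. We first use it to obtain i) and ii), and then prove it.

**Proposition 1:** Fix $0<\ell<\infty$ and $\varepsilon>0$, and let $n=\lfloor\ell/a^3\rfloor$.

a) There is an event determined by $x_0,\dots,x_{n-1}$, with probability tending to one, on which
$$\sum_{k<n}c_k\ge4a\,[J_\ell(u_0,u_n)-\varepsilon]$$
simultaneously for all $u_0\in\mathbb S$ and all $\alpha_0,\dots,\alpha_{n-1}\in[0,a]$.

b) Condition the regressors to be ordinary. For all small $a$ and all $u_0,u'\in\mathbb S$, there are steps $\alpha_k\in\{b,a\}$, measurable in $(u_0,u',x_0,\dots,x_k)$, such that $c_k\le1/2$ and
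$$\mathbb E|u_n-u'|\le\varepsilon,\qquad-\mathbb E\sum_{k<n}\log(1-c_k)\le4a\,[J_\ell(u_0,u')+\varepsilon].$$

*Proof of i):* We verify Lemma 1a) with $T=\lfloor a^{-4}\rfloor$. Label the block $0,\dots,T-1$, and take all expectations conditionally on $\mathcal F_{-1}$. The error terms below are uniform over rules and starting vectors.

For finite $L$, define
$$M=\prod_{k<T-L}(1-c_k)\prod_{k=T-L}^{T-1}(1+g(x_k)),\qquad\Sigma=\sum_{k<T-L}r(u_k).$$
For $L=\infty$, let $M$ be the maximum of $\prod_{k<T}(1-c_k)$ over all starting directions and all steps in $[b,a]$, and let $\Sigma=\lambda_dT$. In both cases, $M$ is $\mathcal F_{T-1}$-measurable and
$$\prod_{k<T}(1-c_k)\le M\le\prod_{k<T}(1+g(x_k)).$$

Let $B$ be the event that the block has no large regressor. Let $B_j$ be the event that $x_j$ is its only large regressor. Summing over pairs of large regressors to bound the remaining case gives
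$$\mathbb EM-1\le\mathbb E\{M-1;B\}+\sum_j\mathbb E\{M-1;B_j\}+T^2(p+\bar g)^2(1+\bar g)^T.\tag{8}$$
The last term is $o(apT)$.

Divide the block into windows of length $\lceil a^{-1/2}\rceil$. By Bernstein's inequality and a union bound, the following hold with probability tending to one: all $|x_k|\le\rho$, and the sample covariance of every complete window is within $\varepsilon/2$ of $R$. On this event, (3) shows that $u_k$ moves by $O(a^{1/2}\rho^2)$ within a window, whatever the steps. Replacing $u_k$ by its value at the start of the window changes $s_k^2$ and $r(u_k)$ by $o(1)$. Since $c_k\ge b(2-a\rho^2)s_k^2$, we obtain
$$\sum_{k<T'}c_k\ge2b\Big(\sum_{k<T'}r(u_k)-\varepsilon T\Big)\qquad\text{for all }T'\le T.$$
Thus $M\le\exp[-2b(\Sigma-\varepsilon T)]$ on this event. On the rest of $B$, we have $M\le1$. As $bT\to0$,
$$\mathbb E\{M-1;B\}\le-2b\,[\mathbb E\Sigma-\varepsilon T-o(T)].\tag{9}$$

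We next show that
$$\sum_j\mathbb E\{M-1;B_j\}\le4ap\,[\Psi(\ell)\mathbb E\Sigma+\varepsilon T+o(T)].\tag{10}$$
Each term is at most $\bar g$. For $L=\infty$ this proves (10), because $G_\infty\equiv\lambda_1$ and so $\Psi(\infty)=\lambda_1/\lambda_d$. For finite $L$, it shows that the indices $j<L$ and $j\ge T-L$ contribute $o(apT)$.

For any other $j$, let $C_j=\sum_{k=j-L}^{j-1}c_k$. On $B_j$,
$$M-1\le e^{-C_j}\big(1+4a\,u_j^TQ(x_j)u_j\big)-1\le\big(4a\,u_j^TQ(x_j)u_j-C_j\big)_+.$$
Apply Proposition 1a) to $x_{j-L},\dots,x_{j-1}$. On its event, the right side is at most
$$4a\Big(\max_{u'}[u'^TQ(x_j)u'-J_\ell(u_{j-L},u')]+\varepsilon\Big).$$
Off its event, use the bound $g(x_j)$. Both bounds are nonnegative, so we may enlarge $B_j$ to $\{x_j\text{ large}\}$.

The limit on look-ahead now enters. The direction $u_{j-L}$ is $\mathcal F_{j-1}$-measurable, so it is independent of $x_j$. The same is true of the event in Proposition 1a). By (7),
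$$\mathbb E\{M-1;B_j\}\le4ap\,[\mathbb EG_\ell(u_{j-L})+\varepsilon+o(1)].$$
Since $G_\ell\le\Psi(\ell)r$, summing proves (10).

Combining (8)–(10) yields
$$\mathbb EM-1\le4ap\,[(\Psi(\ell)-\beta)\mathbb E\Sigma+(1+\beta)\varepsilon T+o(T)].$$
Here $\Sigma\ge(\lambda_d-o(1))T$. For small $\varepsilon$ and then small $a$, the right side is at most $-\kappa apT$. This proves i).

*Proof of ii):* Let $u^*$ attain the outer maximum in (5). Fix $\varepsilon>0$, choose a finite $\ell_0$ such that $J_{\ell_0}\le\varepsilon$ everywhere, and let $n_0=\lfloor\ell_0/a^3\rfloor$. Take $\alpha_0=a$ and $z_1=x_0$.

From time one, split the data into cycles, each consisting of $N$ ordinary regressors followed by one large regressor $X$. The cycles are i.i.d. The variable $N$ is geometric and independent of $X$, with $\mathbb EN\le1/p$ and $\mathbb EN^2\le2/p^2$. Given $(N,X)$, the other regressors are i.i.d., conditioned to be ordinary.

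Choose $u'=u'(X)$ from a finite net so as to maximize $u'^TQ(X)u'-J_\ell(u^*,u')$ within $\varepsilon$. If $\ell=0$, take $u'=u^*$. In each cycle, use the following rule.

1. During the first $n_0$ ordinary steps, steer toward $u^*$ by Proposition 1b) with parameter $\ell_0$.
2. On later ordinary steps use $b$, except as stated in stage 3.
3. If $N\ge n_0+L$, steer toward $u'$ during the last $L$ ordinary steps, by Proposition 1b) with parameter $\ell$. Omit this stage if $\ell=0$.
4. Use $a$ on $X$.

The rule depends only on the regressors and has look-ahead $L$.

Let $\Lambda$ be the increase of $\log|z|^2$ over a cycle. Condition on the earlier cycles and on $(N,X)$, with $N\ge n_0+L$. The constants $K$ below do not depend on $\varepsilon$.

Stage 1 has expected logarithmic loss at most $8a\varepsilon$. By (3), $\mathbb E|u_k-u^*|\le\varepsilon+KbN$ throughout stage 2 and at its end. In that stage, $x_k$ is independent of $u_k$ and $c_k=O(p)$. Its expected loss is therefore at most
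$$2bN\,[r(u^*)+K\varepsilon+KbN+o(1)].$$
For $\ell>0$, the function $J_\ell$ is Lipschitz, so stage 3 has expected loss at most
$$4a\,[J_\ell(u^*,u')+K\varepsilon+KbN].$$
Since $\log(1+y)\ge y-y^2/2$ for $y\ge0$, stage 4 has expected gain at least
$$4a\,[u'^TQ(X)u'-K(\varepsilon+bN)\|Q(X)\|]-8a^2\|Q(X)\|^2.$$

Cycles with $N<n_0+L$ have probability $O(p/a^3)$ and lose at most $O(a^{-3})$. Their contribution is $o(a)$. Now average over $(N,X)$, using (7), $b\,\mathbb EN\le2\beta a$, and $b^2\mathbb EN^2=O(a^2)$. We find
$$\mathbb E\{\Lambda\mid\text{earlier cycles},x_0\}\ge4a\,[G_\ell(u^*)-\beta r(u^*)-K\varepsilon-o(1)].$$
This is positive for small $\varepsilon$ and then small $a$.

Fix such an $a$. Since $-N\log2\le\Lambda\le g(X)$, the increments have uniformly bounded second moments. By the martingale strong law, $\log|z|^2$ almost surely grows at least linearly in the number of completed cycles. Within the $i$th cycle it falls by at most $N_i\log2=o(i)$. Thus $|z_k|\to\infty$ almost surely. Fatou's lemma and Lemma 1b) give ii).

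We now turn to Proposition 1, starting with a one-step calculation. For $u\in\mathbb S$ and $q\in\mathbb R^d$, put
$$R_u=R-\frac{Ruu^TR}{r(u)},\qquad\sigma=(q^TR_uq)^{1/2},$$
$$H(u,q)=\frac{\sigma^3}{12\pi\sqrt{r(u)}},\qquad F(u,q)=\frac{\sigma R_uq}{4\pi\sqrt{r(u)}}.$$
Note that $R_uu=0$, and that $R_uR^{-1}t=t$ for $t\perp u$. With $s=x^Tu$, define
$$h(u,q,x)=(-a\,s\,q^Tx-2s^2)_+\,1\{|x|\le\rho\}.$$

**Lemma 3:** For $x\sim N(0,R)$, uniformly in $u$ and in bounded $q$,
$$\mathbb E\{s^2;h>0\}=a^3(H+o(1)),\qquad\mathbb E\{-sx;h>0\}=a^2(F+o(1)),$$
and $\mathbb Eh=a^3(H+o(1))$.

*Proof of Lemma 3:* The truncation at $\rho$ has negligible effect, so we drop it. Write $r=r(u)$ and $x=\tilde x+sRu/r$, where $\tilde x\sim N(0,R_u)$ is independent of $s$. Let $Y=q^T\tilde x$. Then $h>0$ exactly when $s$ lies strictly between $0$ and $-a'Y/2$, where $a'=a(1+O(a))$ is deterministic.

The density of $s$ is $(2\pi r)^{-1/2}(1+O(s^2))$. Integrating over $s$, the first two expectations are
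$$\frac{a^3\,\mathbb E|Y|^3}{24\sqrt{2\pi r}}+O(a^4),\qquad\frac{a^2\,\mathbb E\{\tilde xY|Y|\}}{8\sqrt{2\pi r}}+O(a^3).$$
Now use $\mathbb E|Y|^3=4\sigma^3/\sqrt{2\pi}$ and $\mathbb E\{\tilde xY|Y|\}=4\sigma R_uq/\sqrt{2\pi}$. The third formula follows from the first two, since $q^TF=3H$. □

*Proof of Proposition 1a):* Extend any smooth $\phi$ on $\mathbb S$ to be constant along rays. Then $\nabla\phi(u)\perp u$. Define $H_\phi=\max_uH(u,\nabla\phi(u))$.

Suppose $\phi$ is $y$-Lipschitz for $D$. With $q=\nabla\phi(u)$ and $t=R_uq$,
$$\sigma^2=q^Tt\le y\|t\|_u=y\,r(u)^{1/6}\sigma.$$
Hence $H_\phi\le y^3/(12\pi)$.

Given a pair $(u,u')$, write $D=D(u,u')$ and take $y=(4\pi D/\ell)^{1/2}$. Then
$$yD-\frac{\ell y^3}{12\pi}=4J_\ell(u,u').$$
A Lipschitz function on a separable Riemannian manifold can be uniformly approximated by smooth functions whose Lipschitz constants exceed its own by arbitrarily little [11, Theorem 1]. Apply this to $yD(u,\cdot)$. By compactness of $\mathbb S\times\mathbb S$, there is a finite family of smooth functions such that, for all $u,u'$,
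$$4J_\ell(u,u')\le\max_\phi\,[\phi(u')-\phi(u)-\ell H_\phi]+\varepsilon.$$

Write $C=\sum_{k<n}c_k$. It now suffices to show, for one fixed $\phi$ and with probability tending to one, that every starting direction and step sequence satisfy
$$a[\phi(u_n)-\phi(u_0)]-C\le a(\ell H_\phi+\varepsilon).\tag{11}$$
We may assume that all $|x_k|\le\rho$, so that $c_k\ge\alpha_ks_k^2$. We may also restrict attention to paths with $C\le Ka$, since $\phi$ is bounded.

Abbreviate $h(u,\nabla\phi(u),x)$ to $h(u,x)$. Taylor's formula and (2) give
$$a[\phi(u_{k+1})-\phi(u_k)]-c_k\le a\,h(u_k,x_k)+Ka\rho^2c_k.$$
The last terms sum to $o(a)$. It remains to bound $\sum_kh(u_k,x_k)$, where $u_k$ may depend on all the data.

By (3) and the Cauchy–Schwarz inequality,
$$\sum_k|u_{k+1}-u_k|\le2\rho\sqrt{naC}\le K\rho\,a^{-1/2}.$$
Let $\delta=a^{5/4}$, and fix a $\delta$-net of $\mathbb S$ with at most $(3/\delta)^d$ points. Track $u_k$ by a net point $\tilde u_k$. Start at a nearest net point, and reset to a nearest one only when the distance exceeds $2\delta$. The path moves at least $\delta$ between resets, so there are at most $K\rho a^{-7/4}$ resets. Specifying their times and values shows that $(\tilde u_k)$ belongs to a deterministic family of at most
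$$\exp(K\rho^2a^{-7/4})\tag{12}$$
sequences.

Let $h^+(\tilde u,x)=\sup\{h(u,x):u\in\mathbb S,\ |u-\tilde u|\le2\delta\}$. The function $h(u,x)$ vanishes unless $|x^Tu|\le Ka\rho$. Hence $h^+\le Ka^2\rho^2$ and
$$h^+(\tilde u,x)\le h(\tilde u,x)+Ka\delta\rho^2\,1\{|x^T\tilde u|\le Ka\rho\}.$$
The added term has mean $O(a^2\delta\rho^3)=o(a^3)$. By Lemma 3, $\mathbb Eh^+\le a^3(H_\phi+o(1))$.

For each deterministic sequence in the family, the terms $h^+(\tilde u_k,x_k)$ are independent. Bernstein's inequality gives
$$\mathbb P\Big\{\sum_{k<n}h^+(\tilde u_k,x_k)>\ell H_\phi+\varepsilon/2\Big\}\le\exp(-\kappa a^{-2}\rho^{-2}).$$
The product of this bound and (12) tends to zero. This proves (11), and hence part a). □

*Proof of Proposition 1b):* First fix two endpoints at distance $D$. Let $\gamma:[0,1]\to\mathbb S$ be a minimizing geodesic between them, with constant speed. Put
$$q(t)=\Big(\frac{4\pi}{\ell D}\Big)^{1/2}r(\gamma(t))^{1/3}R^{-1}\dot\gamma(t),$$
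or $q=0$ if $D=0$. Substitution gives $\sigma=(4\pi D/\ell)^{1/2}r(\gamma)^{1/6}$, and so
$$\dot\gamma=\ell F(\gamma,q),\qquad2\ell H(\gamma,q)=4J_\ell(\gamma(0),\gamma(1)).\tag{13}$$

Choose $\alpha_k=a$ if $h(u_k,q(k/n),x_k)>0$, and $\alpha_k=b$ otherwise. On an ordinary regressor, a step $b$ changes the direction and the logarithmic norm by $O(p)$. A step $a$ occurs only when $|x_k|\le\rho$. Thus $c_k=o(1)$ uniformly. Conditioning on ordinary regressors multiplies the expectations in Lemma 3 by $1/(1-p)$.

By (3) and Lemma 3,
$$u_{k+1}-u_k=a^3F(u_k,q(k/n))+\Delta_k+o(a^3),$$
where the $\Delta_k$ are martingale differences with $\mathbb E|\Delta_k|^2=O(a^5\rho^2)$. Their total variance is $O(a^2\rho^2)$. Both $F$ and $H$ are Lipschitz in $u$ for bounded $q$. Doob's inequality, Gronwall's inequality, and (13) therefore give
$$\mathbb E\max_{k\le n}|u_k-\gamma(k/n)|\le K|u_0-\gamma(0)|+o(1).$$
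A second use of Lemma 3 gives
$$-\mathbb E\sum_{k<n}\log(1-c_k)=2a^4\sum_{k<n}\mathbb EH(u_k,q(k/n))+o(a).$$
By (13), this is at most $4a[J_\ell(\gamma(0),\gamma(1))+K|u_0-\gamma(0)|+o(1)]$.

For small $a$, this rule meets both required bounds for every pair $(u_0,u')$ in a fixed neighborhood of the chosen endpoints. Finitely many such neighborhoods cover $\mathbb S\times\mathbb S$, which gives uniformity and measurability. Proposition 1 and Theorem 2 are now proved. □

*Proof of Theorem 3:* Continuity and the value of $\Psi(\infty)$ were obtained above, and monotonicity is clear. If $P$ projects onto the $\lambda_1$-eigenspace, then $G_0(u)=\lambda_1|Pu|^2/m\le r(u)/m$, with equality on that eigenspace. Hence $\Psi(0)=1/m$.

a) Take $u$ in the eigenspace. Almost surely $0<|\theta^Tu|<1$. Turning through a small angle $\delta$ toward the line of $\theta$ gains order $\delta$ and costs order $\delta^{3/2}$. Thus $G_\ell(u)>G_0(u)$.

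b) Let $t=|u-Pu|$ and $\delta=|u-u'|$. Then
$$(\theta^Tu')^2\le1-t^2+2t\delta,\qquad D(u,u')\ge\lambda_d^{1/6}\lambda_1^{-1/2}\delta.$$
Use $\max_{\delta\ge0}(A\delta-B\delta^{3/2})=4A^3/(27B^2)$ and $\mathbb E\xi^3=6$ to get
$$G_\ell(u)\le\lambda_1(1-t^2)+\frac{64}{\pi}\,\ell\,\lambda_1^{9/2}\lambda_d^{-1/2}\,t^3.$$
If $\ell\le\frac{\pi}{64}\lambda_d^{3/2}\lambda_1^{-9/2}$, the right side is at most $\lambda_1(1-t^2)+\lambda_dt^2\le r(u)$. Thus $\Psi(\ell)=1$ in this range. Since $\Psi(\infty)>1$, continuity and monotonicity yield $\ell_c$. □

*Proof of Theorem 4:* Here $p$ is exponentially small in $d$, and constants do not depend on $d$. If $f$ is the $\chi_d^2$ density, then for $y>0$,
$$\frac{f(2/a+y)}{f(2/a)}=(1+ay/2)^{d/2-1}e^{-y/2}\to e^{-(2-\mu)y/4},$$
and the limit dominates the ratio. Consequently,
$$\bar g\sim\frac{8ap}{2-\mu},\qquad\mathbb E\{g(x)^2\mid x\text{ large}\}=O(a^2).$$
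We must show that $b_0\sim\bar g/(2d)$ and $b_L\sim\bar g/2$. It suffices to consider $b=O(\bar g)$. Fix $\mu'\in(\mu,2)$. When $a|x|^2\le\mu'$ and $d$ is large, the concave function $\alpha(2-\alpha|x|^2)$ is minimized over $[b,a]$ at $b$.

*No look-ahead.* Let $M=\max_{\alpha_k}(1-c_k)$. The maximizing step depends only on $|x_k|$. The length and direction of $x_k$ are independent, so
$$\mathbb E\{M\mid\mathcal F_{k-1}\}=1-\frac1d\,\mathbb E\min_{\alpha\in[b,a]}\alpha|x|^2(2-\alpha|x|^2)=1-2b(1+o(1))+\frac{\bar g}{d}.$$
The two parts of Lemma 1 give $b_0\sim\bar g/(2d)$.

*Upper bound with look-ahead.* Take $T=d^3$, and define $M$ as in the case $L=\infty$ of i). With probability tending to one, all $a|x_k|^2\le\mu'$ and the sample covariance of the block is within $\varepsilon/2$ of $I$. Indeed, its mean squared Frobenius error is $d(d+1)/T$.

On this event, consider a path with $\sum c_k\le2bT$. It has $\sum\alpha_ks_k^2\le KbT$. By (3) and Cauchy–Schwarz, its direction moves by at most $KT\sqrt b$, which is exponentially small. Freezing the direction and using $c_k\ge b(2-b|x_k|^2)s_k^2$ gives
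$$\sum_{k<T}c_k\ge2bT(1-\varepsilon).$$
All other paths satisfy this inequality trivially. By (8),
$$\mathbb EM-1\le T\,[\bar g-2b(1-\varepsilon)+o(\bar g)].$$
Hence $b_\infty\le(1+o(1))\bar g/2$.

*Lower bound with look-ahead.* Let $\omega\to\infty$ with $\omega\le\log d$, and put
$$\eta=\frac1{d\omega^2},\qquad n=\Big\lceil\frac{\omega}{a\eta^2}\Big\rceil=O(d^3\omega^5).$$
Let $\omega$ grow slowly enough that $n\le L$. Use the cycles from ii), omit stage 1, and replace stage 3 by the following $n$ steps whenever $N\ge n$.

Set $\hat X=X/|X|$ and $y_k=|\hat X^Tu_k|$. Write $\pm\hat X=y_ku_k+(1-y_k^2)^{1/2}t_k$, with $t_k$ a unit vector orthogonal to $u_k$. Put $\zeta_k=t_k^Tx_k$. Use $a$ if $|s_k|\le\eta$ and $s_k\zeta_k<0$, and use $b$ otherwise. Since $0\le c_k<1$,
$$y_{k+1}\ge y_k-\alpha_ks_k^2-\alpha_k(1-y_k^2)^{1/2}s_k\zeta_k.$$
Before conditioning on $x_k$ being ordinary, $s_k$ and $\zeta_k$ are independent standard Gaussians. That conditioning and the steps $b$ contribute exponentially small errors. Given $(N,X)$ and the earlier cycles, we therefore have
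$$\mathbb E(1-y_{k+1})\le(1-\kappa a\eta^2)\,\mathbb E(1-y_k)+Ka\eta^3.$$
After $n$ steps, $\mathbb E(1-y)\le e^{-\kappa\omega}+K\eta\to0$. The expected logarithmic loss is $O(na\eta^3)=o(a)$.

Waiting loses at most $(2b/p)(1+o(1))$ in expectation. The large regressor gains at least $(\bar g/p)(1-o(1))$, and short cycles are negligible as before. Thus the conditional mean of $\Lambda$ is at least $(\bar g-2b)/p-o(a)$. Since $\bar g/p$ is of order $a$, the conclusion of ii) gives $b_L\ge(1-o(1))\bar g/2$. □

### A. Two Examples

Let $R$ have eigenvalues $10,2,1$. By Theorems 2 and 3,
$$b_0(a)\sim2\sqrt{\frac{10}{0.72\pi}}\;a^{3/2}e^{-1/(10a)},\qquad b_\infty(a)\sim10\,b_0(a).$$
The first formula remains valid with look-ahead as large as $\ell_c/a^3$.

For $R=I$, the distance $D$ is the angle between two directions. Let $\Theta\in[0,\pi/2]$ be the angle between a fixed line and a uniformly random line, independent of $\xi$. Then (5) becomes
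$$\Psi(\ell)=\mathbb E\max_{0\le\varphi\le\Theta}\Big[\xi\cos^2(\Theta-\varphi)-\frac13\sqrt{\pi\varphi^3/\ell}\Big].$$
With two taps, $p=e^{-1/a}$. The leading term of the envelope rises continuously from $ae^{-1/a}$ to $2ae^{-1/a}$ as $\ell$ runs from zero to infinity.

## V. DISCUSSION AND CONCLUSIONS

The present sample and the future samples destabilize VSLMS in different ways. Seeing the present lets a rule select the regressors that expand the error. Seeing the future also lets it aim the error at them. Aiming without losing norm is slow, so for small $a$, any fixed margin above the posterior envelope protects against all look-ahead $o(a^{-3})$. Protection against unlimited look-ahead requires a floor that is asymptotically $m\lambda_1/\lambda_d$ times as high.

These results are asymptotic and, like those of [1], concern the worst rule in a class with independent Gaussian data. They do not give the exact multiple tap region at a fixed $a$. For long filters, we have found the two extreme envelopes but not the transition between them, because the covering argument of Proposition 1 is for fixed dimension.

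## APPENDIX

*Proof of Lemma 2:* The tail formula (6) is classical [12]. We derive it together with the conditional limit.

Let $P$ project onto the $\lambda_1$-eigenspace, and put
$$Y=\frac{|Px|^2}{2\lambda_1},\qquad W=\frac{|x-Px|^2}{2\lambda_1},\qquad\theta=\frac{Px}{|Px|},\qquad\tau=\frac1{a\lambda_1}.$$
The variables $Y,W,\theta$ are independent, and $Y$ has the gamma distribution with shape $m/2$. The regressor is large exactly when $Z=Y+W-\tau>0$. In that case,
$$Q(x)=\lambda_1Z(1+Z/\tau)\,xx^T/|x|^2.$$

The variable $W$ has a finite exponential moment of some order greater than one. We can therefore choose $\delta\in(0,1)$ such that, for each fixed $j$,
$$\mathbb E\{(1+Y+W)^j;\,W>(1-\delta)\tau\}=o(\tau^{m/2-1}e^{-\tau}).$$
Given $W=t\le(1-\delta)\tau$, the density of $Z$ at $y>0$ is
$$\frac{\tau^{m/2-1}e^{-\tau}}{\Gamma(m/2)}\Big(1+\frac{y-t}{\tau}\Big)^{m/2-1}e^{t}e^{-y}.$$
The middle factor tends to one and is bounded by $K(1+y)^{m/2}$. Also, $\mathbb Ee^W=\prod_{i>m}(1-\lambda_i/\lambda_1)^{-1/2}$. Dominated convergence proves (6).

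The same argument shows that, conditional on $Z>0$, the variable $Z$ converges in law to $\xi$ with bounded moments of every order, and $W$ is tight. The direction $\theta$ remains uniform and independent of both, and $x/|x|-\theta\to0$ in probability. Hence $Q(x)$ converges in law to $\lambda_1\xi\theta\theta^T$, with bounded second moment. Skorokhod's representation and uniform integrability give the coupling. □
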